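# Strong laws and learning under stationarity of low order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birkhoff's ergodic theorem assumes that all finite-dimensional marginals of a process are shift invariant. We show that bounded observables need far less: it suffices that, from time $n$ on, the marginals of dimension $(\log\log\log n)^{3+\varepsilon}$ are shift invariant. The triple logarithm is optimal up to its exponent, since the strong law can fail with a small multiple of $\log\log\log n$, even for binary, absolutely regular processes. For every fixed dimension $k\ge2$ we then identify the exact mixing rate that restores the strong law. Both results yield conditions for the strong consistency of support vector machines.

## 1 Introduction

Steinwart, Hush and Scovel [16] showed that a support vector machine (SVM) can be made strongly consistent whenever the relative frequency of each event converges almost surely to a constant. The same law of large numbers makes the risk of a predictor equal to its long-run average loss. Their result, which was extended in [14], thus reduces a question about learning to the question of which processes satisfy a strong law.

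Two of the examples in [16] are of opposite kinds. Birkhoff's theorem [2] needs no rate of decorrelation, but it constrains the marginals of every dimension. Etemadi's theorem [7] only constrains pairs of observations, but these must be independent. The mixing conditions used for the consistency theorems of [16] also involve only pairs, as does its notion of stationarity in the wide sense. This raises the question of how many observations must be jointly shift invariant for an ergodic theorem to hold.

We show that no fixed number suffices, but that an extremely slowly growing number does. If any $k(n)$ observations made from time $n$ on are jointly shift invariant, then the critical growth of $k(n)$ lies between a multiple of $\log\log\log n$ and $(\log\log\log n)^{3+\varepsilon}$. The positive result needs no mixing assumption.

The closest earlier work is due to Gaposhkin [9]. He proved the strong law for square-integrable sequences with a shift-invariant mean and covariance under a decay condition of $\log\log$ type, and showed that such a condition cannot be dropped. We prove that his condition cannot be weakened even for binary, absolutely regular processes whose marginals of any prescribed dimension are shift invariant. For strong laws without stationarity see [1, 13], for pairwise exchangeable sequences see [8], and for the failure of the central limit theorem under independence of finite order see [4]. We know of no earlier ergodic theorem for stationarity of growing order.

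Section 2 introduces stationarity of order $k$ and states the two main theorems. Section 3 applies them to SVMs and treats fixed orders. All proofs are in Section 4.

## 2 Laws of Large Numbers under Stationarity of Low Order

### 2.1 Stationarity of Order $k$

Let $\mathcal Z=(Z_i)_{i\ge1}$ be a process with values in a measurable space $Z$. As in [16], $\mathcal Z$ satisfies the *strong law of large numbers for events* (SLLNE) if $\frac1n\sum_{i\le n}\mathbf 1_B(Z_i)$ converges almost surely to a constant for every measurable $B$. The *weak law* (WLLNE) asks for convergence in probability.

We use the mixing coefficients
$$\alpha(n):=\sup_i\alpha\bigl(\sigma(Z_i),\sigma(Z_{i+n})\bigr),\qquad \bar\beta(n):=\sup_i\beta\bigl(\sigma(Z_t:t\le i),\sigma(Z_t:t\ge i+n)\bigr).$$
Here $\alpha(\mathcal A,\mathcal B)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$, and $\beta$ is the total variation distance between the joint law and the product law. Thus $\alpha(n)\le\bar\beta(n)$. A process with $\bar\beta(n)\to0$ is called *absolutely regular*.

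**Definition 2.1.** Let $k:\mathbb N\to\mathbb N$ be nondecreasing. We call $\mathcal Z$ *stationary of order $k$* if $(Z_i)_{i\in I}$ and $(Z_{i+1})_{i\in I}$ have the same distribution for every finite nonempty $I\subset\mathbb N$ with $|I|\le k(\min I)$.

Order $1$ means identically distributed, and order $2$ is stationarity in the wide sense as defined in [16]. An unbounded order does not imply stationarity. For example, concatenate independent blocks of $2,3,4,\dots$ fair bits, each conditioned to have even parity. This process is stationary of order $k$, where $k(n)+1$ is the length of the block containing $n$.

### 2.2 The Order Needed for the Ergodic Theorem

Our first theorem extends Birkhoff's theorem for bounded functions.

**Theorem 2.2.** *Let $\mathcal Z$ be stationary of order $k$, and assume that for some $\varepsilon>0$ and all large $n$,*
$$k(n)\ge(\log\log\log n)^{3+\varepsilon}.\tag{1}$$
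*Then $\frac1n\sum_{i=1}^nf(Z_i)$ converges almost surely for every bounded measurable $f:Z\to\mathbb R$. In particular, if $\mathcal Z$ satisfies the WLLNE, then it satisfies the SLLNE.*

The second theorem shows that the triple logarithm is necessary.

**Theorem 2.3.** *There is a constant $\kappa>0$ with the following property. Let $k:\mathbb N\to\mathbb N$ be nondecreasing with $k(n)\le\kappa\log\log\log n$ for all large $n$. Then there is an absolutely regular $\{0,1\}$-valued process that is stationary of order $k$ and satisfies*
$$\mathbb P(Z_1=1)\le\frac14,\qquad\limsup_{n\to\infty}\frac1n\sum_{i=1}^nZ_i\ge\frac34\quad\text{almost surely.}\tag{2}$$

This process satisfies the WLLNE by Chebyshev's inequality, so its averages diverge almost surely. Theorem 2.3 covers every constant $k$. It also shows that the remark after [16, Proposition 3.2], which asserts the SLLNE for asymptotically mean stationary $\bar\alpha$-mixing processes, needs a further assumption such as a mixing rate. We do not determine the optimal exponent between $1$ and $3$, and we make no claim about unbounded $f$.

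The three logarithms arise as follows. There are about $\log n$ dyadic scales up to time $n$. The Rademacher–Menshov argument controls a maximum over these scales at the cost of a power of $\log\log n$. For a stationary process, however, it is exponentially unlikely that the averages drift while their square function stays small. Polynomials of degree $(\log\log\log n)^{3+\varepsilon}$ capture this bound accurately enough to cancel the cost.

## 3 Consistency of SVMs

### 3.1 Processes of Growing Order

Let $X$ be a Polish space, $Y\subset\mathbb R$ be closed, and $L:X\times Y\times\mathbb R\to[0,\infty)$ be a convex, locally Lipschitz continuous and locally bounded loss in the sense of [16]. For a distribution $P$ on $X\times Y$ write $\mathcal R_{L,P}(f):=\int L(x,y,f(x))\,dP$, and let $\mathcal R^*_{L,P}$ be the infimum over measurable $f$.

Let $H$ be the reproducing kernel Hilbert space of a bounded continuous kernel. We assume that $H$ is *rich*, that is, $\inf_{f\in H}\mathcal R_{L,P}(f)=\mathcal R^*_{L,P}$. Given observations $Z_i=(X_i,Y_i)$ with common distribution $P$, the SVM returns the minimizer $f_{n,\lambda}$ in $H$ of
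$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(X_i,Y_i,f(X_i)).$$
For a positive null sequence $(\lambda_n)$, the $(\lambda_n)$-SVM is *strongly consistent* if $\mathcal R_{L,P}(f_{n,\lambda_n})\to\mathcal R^*_{L,P}$ almost surely.

**Corollary 3.1.** *If $\mathcal Z$ satisfies the WLLNE and is stationary of an order satisfying (1), then some $(\lambda_n)$-SVM is strongly consistent.*

*For each $k$ as in Theorem 2.3, there is an absolutely regular $\mathbb R\times\{-1,1\}$-valued process, stationary of order $k$, for which no $(\lambda_n)$-SVM with the hinge loss and a Gaussian kernel is strongly consistent.*

The WLLNE holds here whenever $\alpha(n)\to0$, however slowly.

### 3.2 Processes of Fixed Order

For a fixed order a mixing rate is needed. The next theorem identifies it. The rate depends neither on the order nor on whether $\alpha$ or $\bar\beta$ is used.

**Theorem 3.2.** *Let $k\ge2$ be an integer and $\psi:\mathbb N\to(0,\infty)$ be nonincreasing. The following statements are equivalent.*

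1. $\displaystyle\sum_{n\ge3}\frac{\psi(n)\log\log n}{n\log n}<\infty$.
2. *Every process that is stationary of order $2$ and has $\alpha\le\psi$ satisfies the SLLNE.*
3. *Every $\{0,1\}$-valued process that is stationary of order $k$ and has $\bar\beta\le\psi$ satisfies the SLLNE.*
4. *For every $\mathbb R\times\{-1,1\}$-valued process that is stationary of order $k$ and has $\bar\beta\le\psi$, and every rich $H$, some $(\lambda_n)$-SVM with the hinge loss is strongly consistent.*

The implication from the first statement to the second is Gaposhkin's theorem. The new part is the necessity of the first statement for the others.

## 4 Proofs

Throughout, $C$ denotes constants that may change from line to line.

### 4.1 Proof of Theorem 2.2

Put $\xi_t:=f(Z_t)$. We may assume $0\le\xi_t\le1$. After discarding finitely many observations we may also assume $k\ge2$.

For finite $I\subset\mathbb Z$, the law of $(\xi_{i+t})_{i\in I}$ does not depend on $t$ once $t$ is large. These laws are consistent, so they define a stationary law $\mathbb P^*$ on $[0,1]^{\mathbb Z}$. Moreover,
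$$(\xi_i)_{i\in I}\text{ has the same law under }\mathbb P\text{ and }\mathbb P^*\text{ if }I\subset\mathbb N\text{ and }|I|\le k(\min I).\tag{3}$$

For integers $c\ge0$ define commuting operators on sequences by
$$(A_cx)_t:=2^{-c}\sum_{0\le u<2^c}x_{t+u},\qquad(W_cx)_t:=x_{t+2^c},$$
$$D_c:=\tfrac12A_c(1-W_c),\qquad B_c:=A_c^2(2-W_c).$$
Since $A_{c+1}=\frac12A_c(1+W_c)$ and $W_{c+1}=W_c^2$, direct calculation gives
$$B_c-B_{c+1}=D_c^2(6+4W_c+W_c^2),\tag{4}$$
$$\tfrac12(1+W_c)\bigl[(A_cx)^2\bigr]=(A_{c+1}x)^2+(D_cx)^2.\tag{5}$$
Identity (4) is a discrete one-sided Calderón formula; compare [15]. Telescoping (5) shows that, for finitely supported $x$ and for each $t\ge1$ under either law,
$$\sum_c\sum_u(D_cx)_u^2\le\sum_ux_u^2,\qquad\sum_c\mathbb E(D_c\xi)_t^2\le1.\tag{6}$$

Under either law the averages of $\xi$ have an $L_2$-limit $\bar\xi$, by the mean ergodic theorem for sequences with shift-invariant second moments. Put $t_c:=\lceil2^{c/2}\rceil$ and
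$$M_c:=(B_c\xi)_{t_c}-\bar\xi,\qquad v_c:=\bigl(A_{c+2}[(D_c\xi)^2]\bigr)_{t_c}+2^{-c/2},\qquad S:=\sum_{c\ge0}v_c.$$
Note that $|M_c|\le2$. The first lemma reduces the theorem to showing $M_c\to0$.

**Lemma 4.1.** *Under both $\mathbb P$ and $\mathbb P^*$, almost surely,*
$$\max_{2^c\le n\le2^{c+1}}\Bigl|\frac1n\sum_{t=1}^n\xi_t-\bar\xi-M_c\Bigr|\to0.$$
*In particular, $M_c\to0$ holds $\mathbb P^*$-almost surely.*

*Proof.* By (6), almost surely $(D_c\xi)_{1+i2^c}\to0$ for every fixed $i\ge0$. Fix $h$ and split $[1,2^{c+2}]$ into $2^{h+2}$ blocks of length $2^{c-h}$. The averages over these blocks differ by $o(1)$ as $c\to\infty$. Hence the averages over any two subintervals of $[1,2^{c+2}]$ of length at least $2^c$ differ by at most $C2^{-h}+o(1)$.

Now $(B_c\xi)_{t_c}$ is a combination of such averages, with coefficients of sum $1$ and absolute sum at most $3$. Letting $h\to\infty$ proves the first assertion. The second follows from Birkhoff's theorem. ∎

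The next lemma says that under $\mathbb P^*$ the sequence $(M_c)$ is Hölder continuous when time is measured by $(v_c)$. It is a one-sided ergodic version of the Chang–Wilson–Wolff inequality [5]. The proof adapts the duality and entropy method for that inequality, see [17]. For square functions in ergodic theory see also [11].

**Lemma 4.2.** *We have $\mathbb E^*S^r\le C^rr!$ for all $r\in\mathbb N$. For each $\gamma\in(0,1/2)$ there is a random variable $\Gamma\ge0$ with $\mathbb P^*(\Gamma>y)\le C_\gamma e^{-y^2/C_\gamma}$ for $y>0$ such that, $\mathbb P^*$-almost surely,*
$$|M_a-M_b|\le\Gamma\min\Bigl\{1,\sum_{a\le c<b}v_c\Bigr\}^\gamma\qquad\text{for all }a<b.\tag{7}$$

*Proof.* Put $m_c:=(B_c\xi)_0$ and $u_c:=(A_{c+2}[(D_c\xi)^2])_0$. Shifting an average of length $2^c$ by $t_c$ changes at most a fraction $t_c2^{-c}$ of its terms. Therefore
$$|M_c+\bar\xi-m_c|\le6\cdot2^{-c/2},\qquad u_c\le v_c\le u_c+2\cdot2^{-c/2}.\tag{8}$$

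*Moments of $S$.* For a dyadic interval $I=[j2^c,(j+1)2^c)$ put $I^+:=[j2^c,(j+5)2^c)$ and $\sigma(I):=2^{-c}\sum_{t\in I^+}(D_c\xi)_t^2$. Then $(A_{c+2}[(D_c\xi)^2])_t\le\sigma(I)$ for $t\in I$. If $I_0$ is dyadic of length $2^b$, then
$$\sum_{I\subset I_0}|I|\sigma(I)\le5\sum_{c\le b}\sum_{t\in I_0^+}(D_c\xi)_t^2\le35|I_0|$$
by (6), because the middle sum involves at most $7|I_0|$ coordinates of $\xi$. Applying this bound $r$ times gives
$$\sum_{t\in I_0}\Bigl(\sum_{I:\,t\in I\subset I_0}\sigma(I)\Bigr)^r\le r!\sum_{I_0\supset I_1\supset\dots\supset I_r}\sigma(I_1)\cdots\sigma(I_r)|I_r|\le r!\,35^r|I_0|.$$
Take expectations, use stationarity, and let $b\to\infty$. Together with (8) this proves the moment bound.

*A drift inequality.* We claim that for $\delta>0$ and $0<\tau\le1$,
$$\mathbb P^*\Bigl(\exists\,a<b:\ m_a-m_b\ge\delta,\ \sum_{a\le c<b}u_c\le\tau\Bigr)\le\frac{e^2}\tau\exp\Bigl(-\frac{\delta^2}{1452\,\tau}\Bigr).\tag{9}$$
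It suffices to treat the event $F$ in which also $b\le b_0$ for a fixed $b_0$. Assume $p:=\mathbb P^*(F)>0$. On $F$ choose such a pair $(a,b)$ measurably, and put $g_c:=\mathbf 1_F\mathbf 1\{a\le c<b\}$.

Our operators act on random variables through the measure-preserving shift. Their adjoints, denoted by primes, use the inverse shift. By (4),
$$\delta p\le\sum_c\mathbb E^*\bigl[g_c(m_c-m_{c+1})\bigr]=\sum_c\mathbb E^*\bigl[D_c'g_c\cdot(6+4W_c+W_c^2)D_c\xi_0\bigr].$$
Put $\pi:=\tau p$ and $h_c:=A_{c+1}'g_c+\pi$. The Cauchy–Schwarz inequality yields
$$\delta^2p^2\le121\Bigl(\sum_c\mathbb E^*\frac{(D_c'g_c)^2}{h_c}\Bigr)\max_{i=0,1,2}\sum_c\mathbb E^*\bigl[h_cW_c^i[(D_c\xi_0)^2]\bigr].\tag{10}$$
On nonnegative functions, $A_{c+1}W_c^i\le2A_{c+2}$ for $i=0,1,2$. By (6), the last sum is therefore at most $2\sum_c\mathbb E^*[g_cu_c]+\pi\le3\tau p$.

For the first sum consider $\Phi(y):=(y+\pi)\log(y+\pi)$ on $[0,1]$. Its Lipschitz constant is at most $2+\log(1/\pi)$, and
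$$\frac{\Phi(y+d)+\Phi(y-d)}2-\Phi(y)\ge\frac{d^2}{2(y+\pi)}.$$
Take $y=A_{c+1}'g_c$ and $d=D_c'g_c$. Then $y+d=A_c'g_c$ and $y-d=W_c'A_c'g_c$ have the same law. Since $g_{-1}=g_{b_0}=0$, the first sum in (10) is at most
$$2\sum_{c=0}^{b_0}\mathbb E^*\bigl[\Phi(A_c'g_c)-\Phi(A_{c+1}'g_c)\bigr]=2\sum_{c=0}^{b_0}\mathbb E^*\bigl[\Phi(A_c'g_c)-\Phi(A_c'g_{c-1})\bigr]\le4p\Bigl(2+\log\frac1\pi\Bigr).$$
Here we used $\sum_c|g_c-g_{c-1}|=2\cdot\mathbf 1_F$. Thus $\delta^2\le1452\,\tau(2+\log(1/\pi))$, which is (9).

*Hölder continuity.* Let $\Gamma_0$ be the smallest constant such that $|m_a-m_b|\le\Gamma_0\min\{1,\sum_{a\le c<b}u_c\}^\gamma$ for all $a<b$. If the sum vanishes, then $m_a=m_b$ by (4). If it exceeds $1$, we use $|m_a-m_b|\le3$. For the remaining pairs apply (9) to $\xi$ and $1-\xi$, with $\tau=2^{-h}$ and $\delta=y2^{-\gamma(h+1)}$. For $y\ge3$ this gives
$$\mathbb P^*(\Gamma_0>y)\le\sum_{h\ge0}C2^h\exp\bigl(-y^22^{(1-2\gamma)h}/C\bigr)\le C_\gamma e^{-y^2/C_\gamma}.$$
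By (8) and $v_a\ge2^{-a/2}$, inequality (7) holds with $\Gamma:=\Gamma_0+12$. ∎

We now transfer estimates from $\mathbb P^*$ to $\mathbb P$. A *statistic of level $c$ and degree $g$* is a countable sum of polynomials of degree at most $g$ in the variables $M_i,v_i$, $i\ge c$, where each polynomial is nonnegative for $|M_i|\le2$ and $v_i\ge0$. Products of statistics are statistics, and the degrees add.

If $2g\le k(t_c)$, such a statistic has the same expectation under $\mathbb P$ and $\mathbb P^*$. For a single polynomial this follows from (3) by replacing $\bar\xi$ with $(A_b\xi)_{t_c}$ and letting $b\to\infty$. The general case follows by monotone convergence.

The following lemma uses Fourier mollification, a device from the study of bounded independence [6]. For an interval $R\subset[0,\infty)$ let $R^\eta$ be its closed $\eta$-neighbourhood in $[0,\infty)$.

**Lemma 4.3.** *Let $(w_\iota,U_\iota,V_\iota)$ be a finite family of statistics of level $c$ and degree $g$, with $w_\iota$ bounded and $U_\iota,V_\iota\le4+S$. Let $R_1,R_2$ be intervals, $0<\eta\le1$ and $\ell\in\mathbb N$. There is an absolute constant $C$ such that $k(t_c)\ge Cg\ell^2\eta^{-2}$ implies*
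$$\begin{aligned}&\sum_\iota\mathbb E\bigl[w_\iota\mathbf 1\{\sqrt{U_\iota}\in R_1,\sqrt{V_\iota}\in R_2\}\bigr]\\&\qquad\le4\sum_\iota\mathbb E^*\bigl[w_\iota\mathbf 1\{\sqrt{U_\iota}\in R_1^\eta,\sqrt{V_\iota}\in R_2^\eta\}\bigr]+Ce^{-\ell}\Bigl\|\sum_\iota w_\iota\Bigr\|_{L_2(\mathbb P^*)}.\end{aligned}$$

*Proof.* Let $\chi$ be the probability density proportional to $(\sin(\lambda x)/(\lambda x))^{2\ell}$, where $\lambda=C_0/\eta$. For a large absolute constant $C_0$, its mass outside $[-\eta/2,\eta/2]$ is at most $e^{-\ell}$. Let $f_i$ be the convolution of $\chi$ with the indicator of $\{x:|x|\in R_i^{\eta/2}\}$. Then $f_i$ is even and takes values in $[0,1]$. It is at least $1/2$ on $R_i$ and at most $e^{-\ell}$ on $[0,\infty)\setminus R_i^\eta$.

The spectrum of $f_i$ lies in $[-\omega,\omega]$ with $\omega:=2\ell\lambda$, so Bernstein's inequality gives $\|f_i^{(m)}\|_\infty\le\omega^m$. Put $F(u,v):=f_1(\sqrt u)f_2(\sqrt v)$. Since $f_1$ and $f_2$ are even, Taylor's theorem provides a polynomial $\Pi$ of degree less than $r$ with
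$$|F(u,v)-\Pi(u,v)|\le\frac{(2\omega^2)^r}{(2r)!}(u+v)^r,\qquad u,v\ge0.$$

If $k(t_c)\ge2g(r+1)$, the expectations of $w_\iota\Pi(U_\iota,V_\iota)$ and $w_\iota(U_\iota+V_\iota)^r$ agree under the two laws. With $w:=\sum_\iota w_\iota$, Lemma 4.2 and the Cauchy–Schwarz inequality then give
$$\Bigl|(\mathbb E-\mathbb E^*)\sum_\iota w_\iota F(U_\iota,V_\iota)\Bigr|\le\frac{2(2\omega^2)^r}{(2r)!}\mathbb E^*\bigl[w(8+2S)^r\bigr]\le2\Bigl(\frac{C\omega^2}r\Bigr)^r\|w\|_{L_2(\mathbb P^*)}.$$
Choose $r:=\lceil C'\omega^2\rceil\ge\ell$ with $C'$ large. The right-hand side is then at most $2e^{-\ell}\|w\|_{L_2(\mathbb P^*)}$, and the bounds on $f_1,f_2$ finish the proof. ∎

*Proof of Theorem 2.2.* Put $s:=\varepsilon/8$ and define $\gamma\in(1/4,1/2)$ by $2\gamma(1+4s)=1+3s$. Constants may now depend on $s$. For $j\ge1$ put
$$\Lambda_j:=2^j,\quad K_j:=2^{\Lambda_j},\quad c_j:=2^{K_j},\quad\delta_j:=\Lambda_j^{-s},\quad\tau_j:=\Lambda_j^{-1-4s},\quad g_j:=\lceil\Lambda_j^{3s}\rceil.$$
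All estimates below are for large $j$.

Fix $\theta\in(0,1)$. For $m\in[-2,2]$ let $p_j(m)$ be the probability that a binomial variable with parameters $g_j$ and $(m+2)/4$ is at least $g_j(\theta+2+\delta_j/2)/4$. This is a polynomial of degree at most $g_j$ with values in $[0,1]$. By Hoeffding's inequality,
$$p_j(m)\le\tau_j^2\ \text{ for }m\le\theta,\qquad p_j(m)\ge\tfrac12\ \text{ for }m\ge\theta+\delta_j.$$
Define
$$V_j:=\sum_{c\ge c_j}p_j(M_c)v_c\le S,\qquad E_j:=\{V_j>\tau_j\},\qquad N_j:=\sup_{c\ge c_j}M_c.$$

We will apply Lemma 4.3 at level $c_j$, with degree $g_{j+1}+4$, $\ell=10\Lambda_j$ and $\eta=\frac12\sqrt{\tau_{j+1}}$. This requires $k(t_{c_j})\ge C\Lambda_j^{3+7s}$, which follows from (1) because $\log\log\log t_{c_j}\ge\Lambda_j/2$.

*Step 1: under $\mathbb P^*$, the statistic $V_j$ detects whether $N_j$ exceeds $\theta$.* If $N_j\le\theta$, then $V_j\le\tau_j^2S$. Markov's inequality gives
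$$\mathbb P^*(V_j\ge\tau_j/4,\ N_j\le\theta)\le C\tau_j.\tag{11}$$
Conversely, suppose that $V_j\le4\tau_j$ and $M_a>\theta+2\delta_j$ for some $a\ge c_j$. By Lemma 4.1 there is almost surely a first $b>a$ with $M_b<\theta+\delta_j$. Then $\sum_{a\le c<b}v_c\le8\tau_j$, and (7) forces $\Gamma\ge\delta_j(8\tau_j)^{-\gamma}\ge\frac13\Lambda_j^{(1+s)/2}$. Hence
$$\mathbb P^*(V_j\le4\tau_j,\ N_j>\theta+2\delta_j)\le C\exp(-\Lambda_j^{1+s}/C).\tag{12}$$

*Step 2: for almost every $\theta$, only finitely many $E_j$ occur $\mathbb P$-almost surely.* Apply Lemma 4.3 to the single triple $(1,V_j,V_{j+1})$ and use (11) and (12). We obtain
$$\mathbb P(E_j)\le4\,\mathbb P^*(N_j>\theta)+C\tau_j\to0,$$
$$\mathbb P(E_j\setminus E_{j+1})\le4\,\mathbb P^*(N_{j+1}-2\delta_{j+1}\le\theta<N_j)+C\tau_j.$$
The sequence $(N_j)$ is bounded and nonincreasing, and it does not depend on $\theta$. Therefore
$$\int_0^1\sum_j\mathbb P^*(N_{j+1}-2\delta_{j+1}\le\theta<N_j)\,d\theta\le\sum_j\bigl(\mathbb E^*(N_j-N_{j+1})+2\delta_{j+1}\bigr)<\infty.$$
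So $\sum_j\mathbb P(E_j\setminus E_{j+1})<\infty$ for almost every $\theta$. Since $\mathbb P(E_j)\to0$, for such $\theta$ we get
$$\mathbb P\Bigl(\bigcup_{i\ge j}E_i\Bigr)\le\sum_{i\ge j}\mathbb P(E_i\setminus E_{i+1})\to0.$$

*Step 3: outside $E_j$, large values of $M_c$ are unlikely under $\mathbb P$.* For $K_j\le K<K_{j+1}$ put
$$G_K:=\Bigl\{\max_{2^K\le c<2^{K+1}}M_c>3\theta\Bigr\}\setminus E_j.$$
For $2^K<b<2^{K+1}$ let $b^-$ be obtained from $b$ by setting its lowest nonzero binary digit to zero. Iterating this map leads to $2^K$ in at most $K$ steps. Hence on $G_K$ either $M_{2^K}>2\theta$, or some $b$ has both $M_b>2\theta$ and $|M_b-M_{b^-}|\ge\theta/K$. With $w_{2^K}:=1$ and $w_b:=(K/\theta)^4(M_b-M_{b^-})^4$ we thus have
$$\mathbf 1_{G_K}\le\sum_{2^K\le b<2^{K+1}}w_b\mathbf 1\{M_b>2\theta,\ V_j\le\tau_j\}.$$

The intervals $[b^-,b)$ have $K$ possible lengths, and those of equal length are disjoint. Since $4\gamma\ge1$, inequality (7) gives $\sum_bw_b\le1+K^5\theta^{-4}\Gamma^4S$ under $\mathbb P^*$. In particular $\|\sum_bw_b\|_{L_2(\mathbb P^*)}\le C_\theta K^5$.

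Apply Lemma 4.3 to the triples $(w_b,M_b+2,V_j)$. For large $j$, each enlarged event is contained in the event of (12). By the Cauchy–Schwarz inequality and $K\le4^{\Lambda_j}$,
$$\mathbb P(G_K)\le C_\theta K^5\bigl(e^{-\Lambda_j^{1+s}/C}+e^{-10\Lambda_j}\bigr)\le C_\theta K^{-2}.$$

The Borel–Cantelli lemma and Step 2 now show that, for almost every $\theta\in(0,1)$, we have $\limsup_cM_c\le3\theta$ $\mathbb P$-almost surely. Hence $\limsup_cM_c\le0$. Replacing $\xi$ by $1-\xi$ changes the sign of $M_c$, so $M_c\to0$ almost surely. Lemma 4.1 completes the proof. ∎

### 4.2 Proof of Theorem 2.3

We start from a periodic form of the Hilbert matrix used in Menshov's divergent orthogonal series, see [12]. What matters for us is that its moments of higher order are small as well.

Let $J=2^K$, where $K$ is at least a large absolute constant $K_0$. For $z\in\{1,\dots,J\}$ define $x(z)\in\mathbb R^J$ by
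$$x_a(z):=\frac1{H_J}\cot\frac{\pi(a-z-1/2)}J,\qquad H_J:=\sum_{m=1}^J\Bigl|\cot\frac{\pi(m-1/2)}J\Bigr|\asymp JK.$$
The symmetries of the cotangent and the bound $\cot y\le1/y$ on $(0,\pi/2]$ give
$$\|x(z)\|_1=1,\qquad\sum_ax_a(z)=0,\qquad\|x(z)\|_2\le C/K,\tag{13}$$
$$\sum_{a>z}x_a(z)=\tfrac12+O(1/K)\qquad\text{for }J/4<z\le3J/4.\tag{14}$$
Let $\mu$ be the law of $x(z)$ for uniformly distributed $z$.

**Lemma 4.4.** *There is an absolute constant $C_1\ge1$ with the following property. Let $d\in\mathbb N$, $\rho:=C_1^dK^{-2}\le1$ and $0\le q\le1/2$. Then there are probability measures $\pi_0,\pi_1$ on the unit ball of $\ell_1^J$ such that:*

1. *$\pi_0$ and $\pi_1$ have the same moments up to degree $d$;*
2. *$\pi_0$ is invariant under all sign changes of coordinates, and $\pi_0(x\ne0)\le q\rho$;*
3. *$\pi_1-q\mu$ is a nonnegative measure with mass at most $q\rho$ on $\{x\ne0\}$.*

*Proof.* We first show that
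$$\sum_{a_1,\dots,a_r}\Bigl|\int x_{a_1}\cdots x_{a_r}\,d\mu\Bigr|\le Cr^2K^{-2},\qquad r\ge1.\tag{15}$$
By (13), tuples with a repeated index contribute at most $\binom r2C/K^2$. For the others we use Hermite's cotangent identity [10]: if $y_1,\dots,y_r$ are distinct modulo $\pi$, then
$$\prod_{i=1}^r\cot(y-y_i)=\cos\frac{r\pi}2+\sum_{i=1}^rb_i\cot(y-y_i)$$
with coefficients $b_i$ independent of $y$. In our situation each cotangent on the right averages to zero over $z$. Thus tuples of distinct indices contribute nothing if $r=1$, and at most $(J/H_J)^r\le C/K^2$ if $r\ge2$. This proves (15).

Let $F$ be a polynomial of degree at most $d$, with homogeneous parts
$$F_r(x)=\sum_{a_1,\dots,a_r}\check F(a_1,\dots,a_r)x_{a_1}\cdots x_{a_r},$$
where $\check F$ is symmetric. For independent random signs $\epsilon_i$ and the unit vectors $e_a$, polarization gives
$$\check F(a_1,\dots,a_r)=\frac{r^r}{r!}\,\mathbb E\Bigl[\epsilon_1\cdots\epsilon_r\,F_r\Bigl(\frac1r\sum_i\epsilon_ie_{a_i}\Bigr)\Bigr].$$
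A univariate polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has coefficients bounded by $(1+\sqrt2)^d$. By duality there are signed measures $\lambda_r$ on $[-1,1]$, independent of $F$ and of norm at most $3^d$, with $F_r(x)=\int F(tx)\,d\lambda_r(t)$.

Combining these two formulas with (15), we obtain a signed measure $\nu$ on the vectors of the unit ball with at most $d$ nonzero coordinates such that
$$\int F\,d\nu=\int F\,d\mu-F(0)\quad\text{whenever }\deg F\le d,\qquad\|\nu\|\le C^dK^{-2}.$$
Taking $F=1$ shows that $\nu$ has total mass zero.

Let $\sigma$ be the integral with respect to $|\nu|$ of the counting measure on the orbit of $x$ under sign changes. Then $\sigma$ is invariant, $\sigma\ge|\nu|$, and $\|\sigma\|\le2^d\|\nu\|\le\rho$ for a suitable $C_1$. The measures
$$\pi_0:=q\sigma+(1-q\|\sigma\|)\delta_0,\qquad\pi_1:=q\mu+q(\sigma-\nu)+(1-q-q\|\sigma\|)\delta_0$$
have the required properties. ∎

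The next proposition turns these measures into a process. Given a nondecreasing $k$, put
$$n_K:=2^{4^{K+1}},\qquad\rho_K:=C_1^{10k(n_K)}K^{-2}.$$

**Proposition 4.5.** *Let $Q_K\in[0,1]$, $K\ge K_0$, satisfy $\sum_KQ_K=\infty$ and $\sum_KQ_K\rho_K\le1/4$. Assume that $\rho_K\le1$ whenever $Q_K>0$. Then there is a $\{0,1\}$-valued process that is stationary of order $k$, satisfies (2), and has*
$$\bar\beta(n)\le24\sum_{K:\,n_K>n}Q_K\rho_K.\tag{16}$$

*Proof.* For each $K$ with $Q_K>0$ we construct $J=2^K$ binary processes, called components. They are indexed by the offsets $o=4^K+2iJ$, $0\le i<J$. All components are independent, and $Z_t$ is their maximum at time $t$.

*Construction of a component.* Put $T:=2^{o+J}<n_K$. Take $\pi_0,\pi_1$ from Lemma 4.4 with $d=10k(n_K)$ and $q=Q_K/J$. For every label $s\in\mathbb Z$ choose, all independently:

- a uniform variable $U_s$ on $[0,1]$;
- a vector $x^s$, with law $\pi_1$ if $s\le0$ and law $\pi_0$ if $s>0$;
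- for each $a\le J$, a Markov chain $(\epsilon_a^s(t))_{t\ge0}$ on $\{-1,1\}$ that starts at $1$ and changes sign with probability $2^{-o-a}$ at each step.

Let $s(t)$ minimize $U_s$ over $t-T<s\le t$, and put
$$y_t:=\sum_{a=1}^Jx_a^{s(t)}\epsilon_a^{s(t)}(t)\in[-1,1],\qquad h(y):=1-(1-y^2)^5.$$
Given all these variables, the component $(\zeta_t)_{t\ge1}$ consists of independent bits with means $h(y_t)$. Note that $\mathbb P(s(t+1)\ne s(t))=2/(T+1)$. Hence the expected number of labels used during $T$ consecutive times is at most $3$.

*Order of stationarity.* Let $\zeta^*$ be the process obtained by giving every $x^s$ the law $\pi_0$. By sign invariance, each process $\bigl((x_a^s\epsilon_a^s(t))_{a\le J}\bigr)_{t\ge0}$ is then stationary, and hence so is $\zeta^*$.

Given $(U_s)$, the probability of a pattern of bits on a finite set $I$ is a product over labels of expectations of polynomials in $x^s$ of degree at most $10|I|$. Thus $\zeta$ and $\zeta^*$ have the same law on $I$ if $|I|\le k(n_K)$. They also have the same law on $I$ if $\min I\ge n_K$, since only positive labels are then used. Every $I$ with $|I|\le k(\min I)$ is of one of these two kinds, and so is $I+1$. It follows that $\mathcal Z$ is stationary of order $k$.

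Moreover, $\mathbb P(\zeta_1=1)=\mathbb P(\zeta_1^*=1)\le q\rho_K$. Summing over the components gives $\mathbb P(Z_1=1)\le1/4$.

*Large averages.* We regard $x^{s(0)}$ as drawn from $\mu$ with probability $q$. With probability $q/2$ it is then some $x(z)$ with $J/4<z\le3J/4$. Condition on this and put $n:=2^{o+z}$. With probability at least $1-2n/T=1-o(1)$ as $K\to\infty$, the label does not change up to time $n$.

For $n/100<t\le n$, the mean $(1-2^{1-o-a})^t$ of the $a$-th chain is within $2^{1+z-a}$ of $1$ if $a>z$. It lies in $[0,\exp(-2^{z-a}/50)]$ if $a\le z$. By (13) and (14), the sum $\sum_ax_a(z)\epsilon_a^{s(0)}(t)$ therefore has mean $1/2+O(1/K)$ and variance $O(1/K^2)$, uniformly in these $t$.

Since $0.99\,h(1/2)>3/4$, we have $\frac1n\sum_{t\le n}\zeta_t\ge3/4$ with conditional probability tending to one. For large $K_0$, each component thus reaches frequency $3/4$ at some time $n\ge2^o$ with probability at least $q/4$. These events are independent, and the values $q$ sum to $\sum_KQ_K=\infty$. The second Borel–Cantelli lemma gives (2).

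*Mixing.* Fix $i$ and $n$. Let $\beta_o$ be the $\beta$-coefficient between $(\zeta_t)_{t\le i}$ and $(\zeta_t)_{t\ge i+n}$ for the component with offset $o$. If $T\le n$, these depend on disjoint sets of independent variables, so $\beta_o=0$.

In general, replacing the bits at times in $(i-T,i]$ by zeros makes the past independent of the future. Hence $\beta_o$ is at most twice the probability that one of these bits equals $1$. This can only happen if a label in use has $x^s\ne0$.

A vector drawn from $\mu$ belongs to a label $s\le0$, which is only used before time $T$. By (13) it produces only zeros until one of its chains changes sign, and this happens by time $i$ with probability at most $i2^{-o}$. All other nonzero vectors have probability at most $q\rho_K$. Consequently,
$$\beta_o\le6q\rho_K+6q\min\{1,i2^{-o}\}\mathbf 1\{i<2T\}.$$
The intervals $[2^o,2T)$ of different components are disjoint, so the factors $\min\{1,i2^{-o}\}\mathbf 1\{i<2T\}$ sum to at most $3$. Also $q=Q_K2^{-K}\le Q_K\rho_K$. Since $\beta$-coefficients are subadditive over independent components [3, Theorem 5.1], summing over the components with $T>n$ gives (16). ∎

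*Proof of Theorem 2.3.* For large $K$ we have $\log\log\log n_K\le2\log K$. If $\kappa$ is small enough, it follows that $\rho_K\le K^{-3/2}$ for large $K$. Apply Proposition 4.5 with $Q_K=1$ for all sufficiently large $K$ and $Q_K=0$ otherwise. By (16) the process is absolutely regular. ∎

### 4.3 Proofs from Section 3

*Proof of Corollary 3.1.* Under the first assumption, Theorem 2.2 gives the SLLNE. Let $f_{P,\lambda}$ minimize $\lambda\|f\|_H^2+\mathcal R_{L,P}(f)$. By [16, Theorem 4.3 and Lemma 4.5], the SLLNE implies $\|f_{n,\lambda}-f_{P,\lambda}\|_H\to0$ almost surely for each fixed $\lambda>0$. We can therefore choose $m_1<m_2<\cdots$ with
$$\mathbb P\Bigl(\sup_{n\ge m_j}|\mathcal R_{L,P}(f_{n,1/j})-\mathcal R_{L,P}(f_{P,1/j})|>1/j\Bigr)\le2^{-j}.$$
Put $\lambda_n:=1/j$ for $m_j\le n<m_{j+1}$. Richness of $H$ and the Borel–Cantelli lemma give strong consistency, as in [16, Theorem 2.20].

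For the second assertion take the process of Theorem 2.3, and put $X_i:=0$ and $Y_i:=2Z_i-1$. The space of a Gaussian kernel is rich for this distribution. If $\bar z_n$ is the frequency of ones, then $f_{n,\lambda}(0)$ minimizes
$$t\mapsto\lambda t^2+\bar z_n(1-t)_++(1-\bar z_n)(1+t)_+.$$
For $\bar z_n\ge3/4$ and $\lambda<1/4$ the minimizer is $t=1$. Its excess risk is $2-4\,\mathbb P(Z_1=1)\ge1$. By (2), for every null sequence $(\lambda_n)$ this almost surely happens infinitely often. ∎

*Proof of Theorem 3.2.* Gaposhkin's theorem [9] states that a centered sequence with shift-invariant covariance $R$ satisfies the strong law if
$$\sum_{n\ge3}\frac{|R(n)|\log\log n}{n\log n}<\infty.$$
For centered indicators we have $|R(n)|\le\alpha(n)$, so statement 1 implies statement 2. Since $\alpha\le\bar\beta$, statement 2 implies statement 3. By the first part of the preceding proof it also implies statement 4.

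Now assume that statement 1 fails. The sum of $\log\log n/(n\log n)$ over $n_K\le n<n_{K+1}$ is $O(K)$, so $\sum_KK\psi(n_K)=\infty$. Put $C_2:=24C_1^{10k}$ and
$$b_K:=\min\{\psi(n_K)/C_2,\ K^{-2}\}.$$
For a nonincreasing positive sequence $(a_K)$, the series $\sum_KKa_K$ and $\sum_m4^ma_{2^m}$ diverge together. Hence $\sum_m4^m\psi(n_{2^m})=\infty$. Truncating the terms of a divergent positive series at $1$ preserves divergence, so $\sum_m4^mb_{2^m}=\infty$ and therefore $\sum_KKb_K=\infty$.

Define $Q_K:=K^2(b_K-b_{K+1})\in[0,1]$ for all sufficiently large $K$, and $Q_K:=0$ otherwise. Since
$$\sum_{K\ge1}K^2(b_K-b_{K+1})=\sum_{K\ge1}(2K-1)b_K,$$
we have $\sum_KQ_K=\infty$. Moreover,
$$24\sum_{K'\ge K}Q_{K'}\rho_{K'}\le C_2b_K\le\psi(n_K).$$
Proposition 4.5 now gives a binary process that is stationary of order $k$, has $\bar\beta\le\psi$, and satisfies (2). Thus statement 3 fails. By the second part of the preceding proof, so does statement 4. ∎
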